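# The Computational Cost of Noisy Non-Gaussian Features in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits in which the $K$ arms have i.i.d. hidden features in $\mathbb R^d$, observed through independent Gaussian noise. We ask what regret against the optimal linear hypothesis is possible in polynomial time. We give an algorithm, *RankFit*, that works for every sub-Gaussian feature distribution and knows neither that distribution nor the noise covariance. For fixed $K$, its regret over $T$ rounds is $O(T^{1-c/(\kappa\log d)})$, where $\kappa\ge1$ bounds the sub-Gaussian signal-to-noise ratio.

This form of the exponent is optimal under the standard hardness assumption for noisy sparse parities. For two arms and $d\le T\le\exp(d^{1/3})$, every algorithm running in time $T^A$ has worst-case regret $\Omega(\kappa^{-1/2}T^{1-CA/(\kappa\log d)})$ for infinitely many $d$. Exponential time gives $\widetilde O(\sqrt{dT})$ on the same instances. For $\kappa\ge32$ we prove a corresponding unconditional bound for statistical query learners. Finally, nonlinear decisions are necessary. Under the randomized exponential time hypothesis, polynomial-time algorithms that play only linear hypotheses can be forced to incur regret $T/\mathrm{polylog}(T)$ in dimension $\mathrm{polylog}(T)$.

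## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a learner repeatedly inspects the features of $K$ arms, selects one, and collects its reward. If the expected reward is a linear function $z^\top\theta^\star$ of the feature vector $z$, then least squares with confidence intervals is efficient both statistically and computationally (Auer, 2002; Chu et al., 2011).

Features are often measured or predicted, and hence noisy. Yun et al. (2017) studied the model in which the learner sees only $x=z+\varepsilon$. They found that the best coefficient vector for ranking the noisy arms can differ from $\theta^\star$. For Gaussian features it is the least squares vector, and a greedy algorithm learns it. For other distributions they proposed *Universal-NLinRel*, which optimizes the coefficient vector by stochastic gradient steps. They tested it experimentally and gave no regret bound. The alternative they discuss, exponential weights over a net of hypotheses, takes time exponential in $d$.

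This leaves two questions:

$\mathcal Q1$. How well can a polynomial-time learner compete with the optimal linear hypothesis when the features are not Gaussian?

$\mathcal Q2$. Can it do so by searching among linear hypotheses?

**Contribution.** We answer $\mathcal Q1$ for sub-Gaussian features and two arms, up to constants in the exponent and conditionally on a standard assumption. Our algorithm works for any number of arms. With signal-to-noise ratio at most $\kappa$, its regret per round is at most $\epsilon$ as soon as

$$T\ \ge\ d^{\,C\kappa\log(K/\epsilon)\min\{K,\ \log K\,\log(K/\epsilon)\}}$$

(Theorem 1). This horizon is polynomial in $d$ for fixed $\kappa,K,\epsilon$. For fixed $\kappa$ it is quasi-polynomial in $d$, $K$ and $1/\epsilon$ jointly. The main idea is to learn the probability that an arm is selected, given its own features. The noise on the *competing* arms makes this probability an analytic function, although the selection rule is discontinuous.

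For two arms, we show that the resulting exponent is optimal if noisy sparse parities are hard (Theorem 2). Under the same assumption, no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1-\alpha}$ for a constant $\alpha>0$. This holds even when the feature density is log-concave and within one percent of the standard Gaussian density. For $\kappa\ge32$, we also prove an unconditional lower bound against $\exp(d^{1/3})$ statistical queries (Theorem 3).

The answer to $\mathcal Q2$ is negative (Theorem 4). Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an efficient algorithm that plays linear hypotheses cannot guarantee any constant fraction of the optimal linear reward, even for features with identity covariance. Under the randomized exponential time hypothesis, such an algorithm also falls far short of *RankFit* on sub-Gaussian features.

**Related works.** Kim et al. (2023) obtain $\sqrt T$-type regret for Gaussian features with missing entries. Kirschner & Krause (2019) assume that the conditional feature distribution is given. Guo et al. (2024) allow general noise, provided that it does not change the best arm. Noise that is identical across arms is covered by semiparametric bandits (Krishnamurthy et al., 2018). General policy-learning methods apply to our problem, but they need exponential time (Beygelzimer et al., 2011) or an optimization oracle (Agarwal et al., 2014).

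The closest algorithms come from agnostic learning of halfspaces by polynomial regression (Kalai et al., 2008). Kane et al. (2013) treat Gaussian-smoothed distributions with light tails, which gives polynomial time for classification at fixed accuracy. The degree in this approach is at least polynomial in $1/\epsilon$, and $d^{\Omega(1/\epsilon^2)}$ is a statistical query lower bound even for Gaussian inputs (Diakonikolas et al., 2021). Our degree is exponentially smaller. Chandrasekaran et al. (2024) and Koehler & Wu (2025) study a relaxed benchmark, in which the comparator receives more noise than the learner. Our comparator sees exactly what the learner sees.

Several of our tools are borrowed. Averaging over competitors is the Hájek projection of a rank statistic, whose smoothness Sherman (1993) used for asymptotic inference. Our constraint set is the polytope of reduced-form auctions (Border, 1991). Our last step is a calibration step, in the spirit of Gopalan et al. (2023). Approximating by polynomials through the Fourier transform is standard; see Koehler & Wu (2025). The lower bounds adapt the parity reductions of Kalai et al. (2008) and Klivans & Kothari (2014), the hidden-direction method of Diakonikolas et al. (2017, 2021), and a cubic form of Nesterov (2003). Guruswami & Raghavendra (2009) proved that proper learning of halfspaces is hard without feature noise.

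## 2 Preliminaries

Let $K,d\ge2$. At round $t$, arm $i$ has a hidden feature $z_i(t)$, a noise vector $\varepsilon_i(t)$ and a reward $y_i(t)$. These triples are i.i.d. over arms and rounds, and we write $(z,\varepsilon,y)$ for a generic one. The feature $z$ has a mean-zero distribution $\mathcal D$ with covariance $\Sigma_{\tt feature}$. The noise $\varepsilon\sim\mathcal N(0,\Sigma_{\tt noise})$ is independent of $z$, and $\Sigma_{\tt noise}$ is positive definite. Rewards satisfy

$$\mathbb E[y\mid z,\varepsilon]=z^\top\theta^\star,\qquad \mathbb E y^2\le1 .$$

The learner sees $x_i(t)=z_i(t)+\varepsilon_i(t)$ for all $i$, selects $a(t)$, and observes $y_{a(t)}(t)$.

A linear hypothesis $\theta\ne0$ selects $\arg\max_i x_i(t)^\top\theta$. Let $V(\theta)$ be its expected reward in one round, and let $V^\star=\sup_{\theta\neq0}V(\theta)$. The relative regret is

$$\overline R(T)=TV^\star-\mathbb E\sum_{t=1}^T y_{a(t)}(t).$$

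For $\kappa\ge1$, an instance is *$\kappa$-sub-Gaussian* if

$$\mathbb E\exp(\lambda^\top z)\le\exp\left(\tfrac\kappa2\,\lambda^\top\Sigma_{\tt noise}\lambda\right)\qquad\text{for all }\lambda\in\mathbb R^d .$$

This condition restricts only the tails of one-dimensional projections. The distribution may be discrete or multimodal, and its coordinates may be dependent.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$. The space $\mathcal P_k$ of polynomials on $\mathbb R^d$ of degree at most $k$ has dimension at most $(d+1)^k$. For $f,h\in\mathbb R^n$, let $\langle f,h\rangle_n=n^{-1}\sum_jf_jh_j$ and $\|f\|_n^2=\langle f,f\rangle_n$. In these expressions, a function stands for its vector of sample values. Algorithms may be randomized, and we suppress questions of numerical precision.

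## 3 Sub-Gaussian Features

### 3.1 Issues of Learning the Selection Rule

The function $V$ is not concave, and Section 4.3 shows that maximizing it is hard. One could instead approximate the selection rule by a polynomial. For two arms the rule is $\mathrm{sign}(\theta^\top(x_1-x_2))$, and its discontinuity forces a degree polynomial in $1/\epsilon$.

Independence of the arms offers a different target. Let $F_\theta$ be the distribution function of $\theta^\top x$. An arm with observed feature $x$ is selected with probability $F_\theta(\theta^\top x)^{K-1}$. Therefore

$$V(\theta)=\mathbb E[y\,W_\theta(x)],\qquad W_\theta(x)=K\,F_\theta(\theta^\top x)^{K-1}. \tag{1}$$

The weight $W_\theta$ has two useful properties. It is analytic, since $F_\theta$ is a Gaussian convolution. Also, its distribution is known: it is that of $KU^{K-1}$ with $U$ uniform on $[0,1]$, whatever $\theta$ and $\mathcal D$ may be.

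### 3.2 Learning the Selection Probability

*RankFit* searches for a weight that is close to a polynomial and obeys a convex relaxation of the second property. For a sample size $n$, define

$$\omega_l=n\left[\left(\tfrac ln\right)^K-\left(\tfrac{l-1}n\right)^K\right],\qquad \mathcal B_n=\{\Pi\omega:\ \Pi\text{ is an }n\times n\text{ doubly stochastic matrix}\}.$$

Thus $\mathcal B_n\subseteq[0,K]^n$ is the convex hull of the permutations of $\omega=(\omega_1,\dots,\omega_n)$.

---

**Algorithm 1** RankFit

1. Set $n=\lceil T^{3/4}\rceil$, $m=\lceil T^{1/8}\rceil$ and $k=\lfloor\log T/(4\log(d+1))\rfloor$.
2. For $n$ rounds, select an arm uniformly at random. Record its feature $x^j$ and reward $y^j$.
3. Find $(\widehat W,\widehat q)\in\mathcal B_n\times\mathcal P_k$ that maximizes, to within $\|y\|_n/T$,
$$J(W,q)=\langle y,W\rangle_n-\|y\|_n\,\|W-q\|_n .$$
4. Cut $\mathbb R$ into $m$ right-closed intervals at the points $K/m,2K/m,\dots,(m-1)K/m$. Call their preimages under $\widehat q$ *cells*.
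5. Order the cells by their average recorded reward. Give cells without samples the average $0$, and break ties in a fixed way.
6. In each remaining round, select uniformly among the arms in the highest occupied cell.

---

Step 3 is a second-order cone program with $O(n^2)$ variables. The total running time is therefore polynomial in $T$, $d$ and $K$.

**Theorem 1** *On every $\kappa$-sub-Gaussian instance, RankFit has*

$$\overline R(T)\le CK^3\,T\exp\left(-c\max\left\{\frac{\log T}{K\kappa\log d},\ \sqrt{\frac{\log T}{\kappa\log K\log d}}\right\}\right).$$

*In particular, $\overline R(T)\le CK^3\,T^{1-c/(K\kappa\log d)}$.*

Appendix B contains the proof. The algorithm does not use $\kappa$, $\mathcal D$ or $\Sigma_{\tt noise}$. The proof does not use linearity of the payoff, so the theorem holds for any reward with $\mathbb Ey^2\le1$, as long as the triples are i.i.d.

**Proof strategy for Theorem 1.** We first show that $W_\theta$ is very close to a polynomial of degree $k$. By (1), the program then has value nearly $V^\star$. Its solution need not come from any linear hypothesis. However, the penalty in $J$ pays for replacing each reward by the average of its cell. After this replacement, no weight in $\mathcal B_n$ earns more than selecting the highest cell. Uniform convergence over polynomial threshold sets transfers the conclusion to future rounds.

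## 4 Computational Lower Bounds

All instances in this section have $K=2$, $\theta^\star=e_1$ and noiseless rewards $y=z^\top\theta^\star$. Their noise covariance is $\mathrm{diag}(\eta^{-2},1,\dots,1)$ for a small $\eta$. The learner is given both $\theta^\star$ and $\Sigma_{\tt noise}$. The first coordinate is very noisy, so the difficulty lies in inferring it from the others.

### 4.1 Arbitrary Efficient Algorithms

A noisy $k$-sparse parity sample consists of a uniform $v\in\{\pm1\}^N$ and a label $v_0$. The label is $\prod_{i\in S}v_i$, flipped with probability $1/4$, where $S$ is a hidden set of size $k$.

**Sparse parity assumption.** *There are constants $c_0>0$ and $k_0$ such that, for every efficiently computable $k=k(N)\in[k_0,\sqrt N]$, the following holds. No algorithm running in time $N^{c_0k}$ distinguishes such samples from samples with independent uniform labels, with error at most $1/3$, for all $S$ and all large $N$.*

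The best known algorithms take time $N^{\Theta(k)}$ (Valiant, 2015). For horizons polynomial in $d$, we use the assumption only with bounded $k$.

**Theorem 2** *Suppose that the sparse parity assumption holds. Fix $A,\kappa\ge1$ and an efficiently computable horizon $T=T(d)$ with $d\le T\le\exp(d^{1/3})$. Consider any algorithm with total running time at most $T^A$. Each of the following holds for infinitely many $d$, with $c,C$ depending only on $c_0,k_0$.*

*(a) Some $\kappa$-sub-Gaussian instance with $|y|\le1$ has*
$$\overline R(T)\ge c\,\kappa^{-1/2}\,T^{1-CA/(\kappa\log d)} .$$

*(b) Some $2$-sub-Gaussian instance, whose feature density is log-concave and everywhere within a factor $1\pm0.01$ of the standard Gaussian density, has*
$$\overline R(T)\ge T^{1-CA/\log d}.$$

*(c) Some instance with $\Sigma_{\tt feature}\preceq\Sigma_{\tt noise}$ and $|y|\le1$ has*
$$\overline R(T)\ge c\,T\left(\frac{\log d}{A\log T}\right)^{3/2}.$$

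Appendix C contains the proof. Part (a) matches the exponent of Theorem 1 in both $\kappa$ and $d$. The obstruction is computational: for two arms and bounded rewards, exponential time gives regret $\widetilde O(\sqrt{dT})$ (Beygelzimer et al., 2011). Part (b) shows that the $\mathrm{poly}(d)\,T^{2/3}$ guarantee for Gaussian features does not survive a small perturbation of the density. Part (c) shows that a covariance bound cannot replace the tail condition in Theorem 1.

### 4.2 Statistical Query Learners

A statistical query of tolerance $\tau$ is a function of one arm's $(z,x,y)$ with values in $[-1,1]$. An oracle returns its mean up to an error of at most $\tau$ (Kearns, 1998). We allow tolerance $1/T$, which is finer than $T$ rounds of data provide. In this model the lower bound needs no assumption and covers subexponential computation.

**Theorem 3** *Let $\kappa\ge32$, let $d$ be sufficiently large, and let $d\le T\le\exp(d^{1/3})$. Suppose that a learner makes at most $\exp(d^{1/3})$ adaptive queries of tolerance $1/T$ and outputs an arbitrary selection rule. There are a $\kappa$-sub-Gaussian instance and a valid oracle for which, with probability at least $1/2$, the expected reward of this rule is at most*

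$$V^\star-c\,\kappa^{-1/2}\,T^{-C/(\kappa\log d)} .$$

The proof is in Appendix D.

### 4.3 Algorithms That Play Linear Hypotheses

Call an algorithm *linear* if it chooses $\theta(t)\neq0$ before seeing the features of round $t$, and then selects $\arg\max_ix_i(t)^\top\theta(t)$. *Universal-NLinRel* without its exploration bonus is an example.

**Theorem 4** *The following hold even if the algorithm is also given $\mathcal D$.*

*(a) Suppose that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\alpha>0$, a polynomial horizon $T(d)$ and a polynomial-time linear algorithm. Some instance with $\Sigma_{\tt feature}=I\preceq\Sigma_{\tt noise}$, $|y|\le1$ and $V^\star\ge c$ has $\overline R(T)\ge(1-\alpha)TV^\star$.*

*(b) Suppose that the randomized exponential time hypothesis holds. Fix $A$ and a linear algorithm with running time at most $T^A$. For infinitely many $T$, some $1$-sub-Gaussian instance with $d\le(\log_2T)^4$ has $\overline R(T)\ge T/(\log_2T)^{30}$.*

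The proof is in Appendix E. Uniformly random selection has regret $TV^\star$, so in (a) the algorithm is barely better than random. On the instances in (b), *RankFit* has regret $O(T^{1-c/\log\log T})$.

## 5 Conclusion

For sub-Gaussian features, a single convex program competes with the optimal linear hypothesis. For two arms and $d\le T\le\exp(d^{1/3})$, its regret $T^{1-\Theta(1/(\kappa\log d))}$ has the best form possible in a fixed polynomial time, under the sparse parity assumption. Our upper bound requires independent arms and light tails. It covers the Gaussian, uniform and mixture features tested by Yun et al. (2017), after centering, but not their Laplace, exponential or log-normal features. We have not determined the optimal dependence on $K$. It also remains open whether a covariance bound alone permits polynomial time at fixed accuracy.

## A Standard Bounds

We use the following maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

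**Theorem 5** *Let $\mathcal C$ be a class of sets of VC dimension at most $D\ge1$. For i.i.d. pairs $(x^j,y^j)$ with $\mathbb Ey^2\le1$,*

$$\mathbb E\sup_{B\in\mathcal C}\Big|\frac1n\sum_{j=1}^ny^j\mathbf 1_B(x^j)-\mathbb E[y\mathbf 1_B(x)]\Big|\le C\sqrt{D/n}.$$

The sets $\{q>0\}$ with $q\in\mathcal P_k$ have VC dimension at most $\dim\mathcal P_k$. We also use three classical facts.

- If $\widehat F$ is the empirical distribution function of $n$ independent uniform variables on $[0,1]$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sup_{u\in[0,1]}|\widehat F(u)-u|^2\le1/n$.
- If $\mathbb Ee^{\lambda X}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$, then $\mathbb EX^{2j}\le2\,j!\,(2\sigma^2)^j$.
- For real $s$,
$$\Phi(s/\sqrt2)-\frac12=\frac1\pi\int_0^\infty\sin(\xi s)\,e^{-\xi^2}\frac{d\xi}\xi. \tag{2}$$

## B Proof of Theorem 1

Define

$$\Delta_k=\sup_{\theta\ne0}\ \inf_{q\in\mathcal P_k}\big(\mathbb E(W_\theta(x)-q(x))^2\big)^{1/2}.$$

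**Lemma 6** *On a $\kappa$-sub-Gaussian instance, for every $k\ge0$,*

$$\Delta_k\le CK^3\exp\left(-c\max\left\{\frac{k+1}{K\kappa},\ \sqrt{\frac{k+1}{\kappa\log K}}\right\}\right).$$

**Value of the program.** Fix $\theta\neq0$ and $q\in\mathcal P_k$. The variables $U_j=F_\theta(\theta^\top x^j)$ are independent and uniform. Let $\widehat F$ be their empirical distribution function, and put $W_j=\omega_{n\widehat F(U_j)}$. Almost surely $W$ is a permutation of $\omega$, so $W\in\mathcal B_n$.

The number $\omega_l$ is the average of the $K^2$-Lipschitz function $Ku^{K-1}$ over $[(l-1)/n,l/n]$. Hence

$$|W_j-W_\theta(x^j)|\le K^2\big(\sup_u|\widehat F(u)-u|+1/n\big),$$

and $\mathbb E\|W-W_\theta\|_n^2\le4K^4/n$. Moreover,

$$J(W,q)\ge\langle y,W_\theta\rangle_n-\|y\|_n\big(2\|W-W_\theta\|_n+\|W_\theta-q\|_n\big).$$

Take expectations, using (1), Cauchy–Schwarz and $\mathbb E\|y\|_n^2\le1$. Optimizing over $q$ and $\theta$ gives

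$$\mathbb EJ(\widehat W,\widehat q)\ge V^\star-\Delta_k-4K^2/\sqrt n-1/T. \tag{3}$$

**From weights to a selection rule.** Let $\bar y^j$ be the average recorded reward in the cell of $x^j$. Let $\tilde q$ equal $(l-1)K/m$ on the preimage of the $l$-th interval. Then $\tilde q$ is within $K/m$ of $\widehat q$ clipped to $[0,K]$. Since $\widehat W\in[0,K]^n$,

$$\|\widehat W-\tilde q\|_n\le\|\widehat W-\widehat q\|_n+K/m.$$

The vector $y-\bar y$ is orthogonal to every function that is constant on cells, and $\|y-\bar y\|_n\le\|y\|_n$. Thus

$$\langle y,\widehat W\rangle_n=\langle\bar y,\widehat W\rangle_n+\langle y-\bar y,\widehat W-\tilde q\rangle_n\le\langle\bar y,\widehat W\rangle_n+\|y\|_n\big(\|\widehat W-\widehat q\|_n+K/m\big). \tag{4}$$

Label the cells $B_1,\dots,B_m$ in the increasing order of Step 5. Holding the cells fixed, define for a fresh arm

$$s_l=\mathbb E[y\mathbf 1_{B_l}(x)],\qquad P_l=\mathbb P(x\in B_1\cup\dots\cup B_l),\qquad P_0=0.$$

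Let $\widehat s_l$ and $\widehat P_l$ be their sample versions. Put $H(a,b)=\sum_{i=0}^{K-1}a^ib^{K-1-i}$, so that $(b-a)H(a,b)=b^K-a^K$.

By the rearrangement inequality, $\langle\bar y,W\rangle_n$ is maximized over $\mathcal B_n$ by sorting $\omega$ in the order of the cells. A cell that contains samples then contributes its average reward times $\widehat P_l^K-\widehat P_{l-1}^K$. So the maximum is

$$\widehat V=\sum_l\widehat s_l\,H(\widehat P_{l-1},\widehat P_l).$$

Together with (4), this gives

$$\widehat V\ge J(\widehat W,\widehat q)-\|y\|_nK/m. \tag{5}$$

**Estimation error.** In a fresh round, $B_l$ is the highest occupied cell with probability $P_l^K-P_{l-1}^K$. Given this event, independence of the arms shows that the selected arm has mean reward $s_l/(P_l-P_{l-1})$. The rule of Step 6 therefore has expected reward

$$V_{\rm alg}=\sum_ls_l\,H(P_{l-1},P_l).$$

On $[0,1]^2$, the function $H$ is bounded by $K$ and is $K^2$-Lipschitz in the maximum norm. Since $\sum_l|s_l|\le1$,

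$$|V_{\rm alg}-\widehat V|\le K\sum_l|s_l-\widehat s_l|+K^2\max_l|P_l-\widehat P_l|.$$

Each cell is a difference of two nested sets of the form $\{q>0\}$ with $q\in\mathcal P_k$. Apply Theorem 5 with $D\le T^{1/4}$, once to $y$ and once to the constant $1$. We obtain

$$\mathbb E|V_{\rm alg}-\widehat V|\le CK^2m\sqrt{T^{1/4}/n}\le CK^2T^{-1/8}. \tag{6}$$

**Regret analysis.** We have $V^\star\le\mathbb E\max_i|y_i|\le\sqrt K$, so exploration costs at most $n(\sqrt K+1)$. By (3), (5) and (6),

$$\overline R(T)\le T\Delta_k+CK^2T^{7/8}.$$

Now apply Lemma 6 with $k+1\ge\log T/(8\log d)$. The maximum in Theorem 1 is at most $C(1+\log T)$, so the term $CK^2T^{7/8}$ is absorbed when $c$ is small. $\square$

### B.1 Proof of Lemma 6

Scale $\theta$ so that $\theta^\top\Sigma_{\tt noise}\theta=1$. Then $X=\theta^\top x=Z+g$, where $Z=\theta^\top z$ and $g$ is an independent standard normal variable. Thus $\mathbb Ee^{\lambda X}\le e^{\kappa\lambda^2}$. Write $F=F_\theta$, and let $p(s)=\mathbb E\varphi(s-Z)$ be its density.

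The function $G=F^{K-1}$ is the distribution function of $M=\max_{i<K}(Z_i+g_i)$, the maximum of $K-1$ independent copies of $X$. Let $\chi(\xi)=\mathbb Ee^{\mathrm i\xi M}$.

**A Gaussian bound on $\chi$.** Let $\bar g$ be the average of $g_1,\dots,g_{K-1}$. It is independent of the differences $g_i-\bar g$ and of the $Z_i$. Since $M=\bar g+\max_i(Z_i+g_i-\bar g)$,

$$|\chi(\xi)|\le e^{-\xi^2/(2K)}. \tag{7}$$

**A bound for many arms.** Put $r=\sqrt{2\log K}>1$. The normal hazard rate $\varphi/(1-\Phi)$ is increasing and is at most $r+1/r\le2r$ at $r$. For $a>r$ we have $\varphi(a)\le1/K$. Hence $\varphi(a)\le2r(1-\Phi(a))+1/K$ for all $a$, and averaging gives

$$p(s)\le2r(1-F(s))+1/K.$$

The functions $p$ and $F$ are entire, and $|p(s+\mathrm iu)|\le e^{u^2/2}p(s)$. For $|u|\le1/(4r)$, integration along a vertical segment yields

$$|F(s+\mathrm iu)|\le F(s)+2|u|\,p(s)\le1+1/K.$$

In this strip, the density $G'=(K-1)F^{K-2}p$ therefore satisfies $|G'(s+\mathrm iu)|\le2eK\,p(s)$. Since $p(s)\to0$ as $|s|\to\infty$, we may shift the contour in $\chi(\xi)=\int e^{\mathrm i\xi s}G'(s)\,ds$. This gives

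$$|\chi(\xi)|\le2eK\,e^{-|\xi|/(4r)}. \tag{8}$$

**The polynomial.** Let $j=k+1$ and $B^2=j/(4e^3\kappa)$. If $B<1$, the lemma follows from $\Delta_k\le K$. Assume $B\ge1$. By Fourier inversion,

$$G(s)=G(0)+\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-\mathrm i\xi s}}{\mathrm i\xi}\,\chi(\xi)\,d\xi .$$

Restrict the integral to $|\xi|\le B$, and replace the exponential by its Taylor polynomial of degree $k$. The real part of the result is a polynomial $Q$ of degree at most $k$, and

$$|G(s)-Q(s)|\le\frac{B^j|s|^j}{\pi\,j!}+\int_B^\infty|\chi(\xi)|\,d\xi .$$

By the moment bound in Appendix A, the first term at $s=X$ has $L^2$ norm at most

$$\frac{(4\kappa B^2)^{j/2}}{\sqrt{j!}}\le\left(\frac{4e\kappa B^2}{j}\right)^{j/2}=e^{-j}.$$

By (7) and (8), the second term is at most $\min\{\sqrt{2K}\,e^{-B^2/(2K)},\ 8eKr\,e^{-B/(4r)}\}$. Taking $q(x)=KQ(\theta^\top x)$ proves the lemma. $\square$

## C Proof of Theorem 2

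In Appendices C–E we write $z=(b,u)$, with $b\in\mathbb R$ and $u\in\mathbb R^{d-1}$. The reward is $b$, and $\Sigma_{\tt noise}=\mathrm{diag}(\eta^{-2},1,\dots,1)$ with $\eta\le1/2$. In every construction, $\mathbb Eb=0$, $\mathbb Eb^2\le1$, and $u$ has the same law as $-u$. After scaling, any hypothesis has the form $\theta=(\eta w_0,w)$ with $w_0^2+\|w\|^2=1$. With $(b',u')$ an independent copy of $(b,u)$, define

$$V_0(w)=2\,\mathbb E\big[b\,\Phi(w^\top(u-u')/\sqrt2)\big].$$

**Lemma 7** *(i) We have $|V(\theta)-V_0(w)|\le\eta|w_0|$, and*

$$V_0(w)=\frac2\pi\int_0^\infty\mathbb E[b\sin(\xi w^\top u)]\ \mathbb E[\cos(\xi w^\top u)]\ e^{-\xi^2}\frac{d\xi}\xi. \tag{9}$$

*(ii) The expected reward of any selection rule changes by at most $2\eta$ if the first observed coordinate of both arms is replaced by pure noise. In particular, if $\mathbb E[b\mid u]=0$, then every rule has expected reward at most $2\eta$.*

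Put $N=d-1$ and $\ell=A\log T/\log d\ge1$. Let $k$ be the smallest odd integer that is at least $C_1\ell$, where $C_1\ge\max\{k_0,5\}$ is a large constant. For large $d$ we have $k\le\sqrt N$.

We convert each sample $(v_0,v)$ into the feature of one arm, without knowing $S$. In each case we find a number $\gamma\in[e^{-Ck},1]$, independent of $S$ and $\eta$, such that parity samples give $V^\star\ge\gamma$. We use the hypothesis with $w_0=0$ and $w=\pm\mathbf 1_S/\sqrt k$, choosing the better sign.

**Instances for (a) and (c).** With probability $\rho\le1/2$, set $(b,u)=(v_0,av)$. Otherwise set $(b,u)=0$. Substitute $s=a\xi/\sqrt k$ in (9). Since $\mathbb E[v_ie^{\mathrm isv_i}]=\mathrm i\sin s$ and $k$ is odd, one choice of sign gives

$$V_0(w)=\frac\rho\pi\int_0^\infty\big[(1-\rho)\sin^ks+\rho\,2^{-k}\sin^k(2s)\big]f(s)\,ds,\qquad f(s)=\frac{e^{-ks^2/a^2}}s .$$

The function $f$ is decreasing. Pairing consecutive positive and negative lobes shows that the integral of $\sin^k(2s)f(s)$ is nonnegative. Also $f(s+\pi)\le f(s)/2$ on $(0,\pi]$, so the same pairing gives

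$$\int_0^\infty\sin^k(s)f(s)\,ds\ge\frac12\int_0^\pi\sin^k(s)f(s)\,ds.$$

On $[\pi/2-k^{-1/2},\pi/2]$ we have $\sin^ks\ge(1-\frac1{2k})^k\ge\frac12$ and $f(s)\ge\frac2\pi e^{-3k/a^2}$. Therefore

$$V^\star\ge\gamma:=\frac{\rho}{4\pi^2\sqrt k}\,e^{-3k/a^2}.$$

For (a), take $\rho=1/2$ and $a^2=\kappa/2$. Cauchy–Schwarz gives

$$\mathbb Ee^{\lambda_0b+\lambda^\top u}\le e^{\lambda_0^2+a^2\|\lambda\|^2}, \tag{10}$$

so the instance is $\kappa$-sub-Gaussian. Since $\sqrt{k/\kappa}\le e^{k/\kappa}$, we have $\gamma\ge c\kappa^{-1/2}e^{-7k/\kappa}$.

For (c), take $\rho=1/k$ and $a^2=k$. Then $\Sigma_{\tt feature}=\mathrm{diag}(1/k,1,\dots,1)\preceq\Sigma_{\tt noise}$ and $\gamma\ge ck^{-3/2}$.

**Instances for (b).** For each of the $d$ bits $v_i$, including $v_0$, independently draw the corresponding coordinate from the density $\varphi(s)(1+\frac12v_i\sin s)$. The only nonconstant multilinear monomial in the bits with nonzero mean is $v_0\prod_{i\in S}v_i$, and its mean is $1/2$. So the density of $(b,u)$ relative to the standard Gaussian is $1+h$, where

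$$h(b,u)=2^{-k-2}\sin b\prod_{i\in S}\sin u_i.$$

Here $|h|<0.01$. The first and second partial derivatives of $h$ are bounded by $2^{-k-2}$, and $h$ depends on $k+1$ coordinates. Hence $\nabla^2\log(1+h)$ has operator norm at most $1/2$. The distribution is symmetric, and the Hessian of its negative log-density is at least $I/2$. It is therefore log-concave, and it is $2$-sub-Gaussian by the Bakry–Émery criterion and Herbst's argument.

Both $b$ and $u$ are marginally standard Gaussian. For a standard normal $g$,

$$\mathbb E[g\sin g]=e^{-1/2},\qquad \mathbb E[e^{\mathrm isg}\sin g]=\mathrm i\,e^{-(1+s^2)/2}\sinh s.$$

With $s=\xi/\sqrt k$, formula (9) gives

$$V^\star\ge\frac2\pi\,2^{-k-2}e^{-(k+1)/2}\int_0^\infty\sinh^k(s)\,e^{-2ks^2}\frac{ds}s\ge e^{-Ck}=:\gamma.$$

The last step restricts the integral to $[1,2]$.

**The reduction.** Set $\eta=\gamma/8$. Suppose that, for all large $d$, the algorithm has $\overline R(T)\le\gamma T/2$ for every $S$ in one of the three families. Simulate it on converted samples.

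On parity samples, its expected average reward is at least $\gamma/2$. On samples with independent labels, $\mathbb E[b\mid u]=0$. Applying Lemma 7(ii) conditionally on the past, its expected average reward is then at most $\gamma/4$.

In both cases the average reward of one run has second moment at most $2$. By Chebyshev's inequality, $O(\gamma^{-2})$ independent runs distinguish the two cases with error at most $1/3$. The total time is $e^{Ck}T^{O(A)}=e^{Ck}d^{O(\ell)}$. This is at most $N^{c_0k}$ when $C_1$ and $d$ are large, which contradicts the assumption.

Hence $\overline R(T)>\gamma T/2$ on some instance for infinitely many $d$. Substituting $k\le(C_1+2)\ell$ gives (a), (b) and (c). $\square$

### C.1 Proof of Lemma 7

The difference between the noise terms of the two scores is $\mathcal N(0,2)$. By symmetry between the arms,

$$V(\theta)=2\,\mathbb E\left[b\,\Phi\left(\frac{\eta w_0(b-b')+w^\top(u-u')}{\sqrt2}\right)\right].$$

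The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, and $\mathbb E|b||b-b'|\le\sqrt2$. This proves the first claim of (i). For (9), use $\mathbb Eb=0$, apply (2), and expand the sine of the difference. The term containing $\mathbb E\sin(\xi w^\top u')$ vanishes by symmetry.

For (ii), condition on the two hidden features. After rescaling, the first observed coordinates are $\mathcal N(\eta b,1)$ and $\mathcal N(\eta b',1)$. Removing their means changes the law of the observation by at most $\eta(|b|+|b'|)/2$ in total variation. So the expected reward changes by at most $\frac\eta2\mathbb E(|b|+|b'|)^2\le2\eta$. After the replacement, the decision depends only on $u$, $u'$ and independent randomness. Its expected reward is therefore zero if $\mathbb E[b\mid u]=0$. $\square$

## D Proof of Theorem 3

Let $N=d-1$, $k=\lceil12\log T/\log N\rceil$ and $\beta^2=C_2k$, where $C_2\ge13$ is a large constant. Inner products and $L^p$ norms of functions refer to the standard Gaussian measure.

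**A bounded function with no low-degree part.** By the Hermite expansion of $e^{\mathrm i\beta s}$, the projection of $\sin(\beta s)$ onto polynomials of degree at most $k$ has squared norm at most

$$e^{-\beta^2}\sum_{j\le k}\frac{\beta^{2j}}{j!}\le2^ke^{-\beta^2/2}.$$

For such a polynomial $q$, Gaussian hypercontractivity gives $\|q\|_4\le3^{k/2}\|q\|_2$. Hölder's inequality then gives $\|q\|_2\le3^k\|q\|_1$. Hence

$$|\langle q,\sin(\beta\,\cdot)\rangle|\le5^ke^{-\beta^2/4}\|q\|_1\le e^{-\beta^2/8}\|q\|_1.$$

By the Hahn–Banach theorem, this functional of $q$ is represented by a function $r$ with $\|r\|_\infty\le e^{-\beta^2/8}$. Then $h(s)=(\sin\beta s-r(s))/2$ satisfies $|h|\le1$ and is orthogonal to all polynomials of degree at most $k$.

**The instances.** For a unit vector $w\in\mathbb R^N$, put $h_w(g)=h(w^\top g)$, and define $\mathcal D_w$ as follows. With probability $1/2$, set $(b,u)=0$. Otherwise set $u=ag$, where $a^2=\kappa/2$ and $g\sim\mathcal N(0,I_N)$, and draw $b\in\{\pm1\}$ with conditional mean $h_w(g)$. This instance is $\kappa$-sub-Gaussian, as in (10). Let $\mathcal D_0$ be the same construction with $h=0$.

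The value $V_0(w)$ is linear in $h$, and the contribution of $r$ has absolute value at most $e^{-\beta^2/8}$. For the sine term we use (9). Its cosine factor is at least $1/2$. For $\zeta\ge0$ and a standard normal $g_1$,

$$\mathbb E[\sin(\beta g_1)\sin(\zeta g_1)]=\tfrac12\big(e^{-(\zeta-\beta)^2/2}-e^{-(\zeta+\beta)^2/2}\big)\ge0.$$

Restricting the integral to $\zeta=a\xi\in[\beta-1,\beta]$ gives $V_0(w)\ge c\beta^{-1}e^{-2\beta^2/\kappa}-e^{-\beta^2/8}$. Since $\kappa\ge32$, the first term is at least twice the second when $C_2$ is large. Thus

$$V^\star\ge\gamma:=c\,\beta^{-1}e^{-2\beta^2/\kappa}\ge c\,\kappa^{-1/2}\,T^{-C/(\kappa\log d)}.$$

For large $d$, we also have $\gamma\ge c\beta^{-1}e^{-\beta^2/16}\ge4/T$. Set $\eta=\gamma/8$.

**Each query rules out few directions.** Two random unit vectors have inner product exceeding $N^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt N/2}$. For large $d$, there is therefore a set $\mathcal W$ of at least $e^{\sqrt N/5}$ unit vectors in which no pair does so. For distinct $w,w'\in\mathcal W$, the Hermite expansion of $h$ gives

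$$|\langle h_w,h_{w'}\rangle|\le N^{-k/4}\le T^{-3}\le\frac1{2T^2}.$$

Let $|f|\le1$, and suppose that $L\ge1$ vectors in $\mathcal W$ satisfy $|\langle f,h_w\rangle|>1/T$. Summing with the appropriate signs and applying Cauchy–Schwarz gives $L^2/T^2\le L+L^2/(2T^2)$. Hence $L\le2T^2$.

Fix the learner's random bits, and answer every query by its mean under $\mathcal D_0$. This determines all queries and the output rule. The means of a query under $\mathcal D_w$ and $\mathcal D_0$ differ by $\langle f,h_w\rangle$, for some $|f|\le1$ that does not depend on $w$. After the replacement in Lemma 7(ii), the reward of the output rule under $\mathcal D_w$ also has this form, because the law of $u$ does not depend on $w$.

For all but $2T^2(e^{d^{1/3}}+1)\le|\mathcal W|/2$ vectors $w$, every one of these inner products is at most $1/T$ in absolute value. For such $w$, all answers are valid, and the output rule has reward at most $1/T+2\eta\le\gamma/2$. Averaging over the random bits yields one $w$ for which this happens with probability at least $1/2$. Its oracle returns the $\mathcal D_0$ mean whenever that answer is valid, and the true mean otherwise. $\square$

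## E Proof of Theorem 4

The expected average reward of a linear algorithm is at most $V^\star$, and it equals $V^\star-\overline R(T)/T$. Simulating an algorithm with small regret therefore approximates $V^\star$.

**Part (a).** Consider a system of equations $\sigma_i\sigma_j\sigma_l=\tau$. Each involves three distinct variables in $\{\pm1\}$ and has a right side $\tau\in\{\pm1\}$. Let $Q(\sigma)$ be the average of $\tau\sigma_i\sigma_j\sigma_l$ over the equations. Håstad (2001) proved that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\max Q\ge1-\delta$ from $\max Q\le\delta$.

Let $p_i>0$ be the fraction of equations containing variable $i$, so that $\sum_ip_i=3$. Choose a uniform equation and independent uniform signs $s_1,s_2,s_3$, and set

$$b=-\tau s_1s_2s_3,\qquad u=\frac{s_1e_i}{\sqrt{p_i}}+\frac{s_2e_j}{\sqrt{p_j}}+\frac{s_3e_l}{\sqrt{p_l}}.$$

Then $\Sigma_{\tt feature}=I$. Writing $v_i=w_i/\sqrt{p_i}$ and averaging over the signs gives

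$$\mathbb E[b\sin(\xi w^\top u)]=Q\big((\sin\xi v_i)_i\big).$$

Suppose first that $Q(\sigma)\ge1-\delta$. Take $v_i=\sigma_i/\sqrt3$, so that $\|w\|=1$. By (9),

$$V^\star\ge\frac{1-\delta}{4\pi}\int_0^\infty\sin^3(2s)\,e^{-3s^2}\frac{ds}s\ge c_1>0.$$

The integral is positive by the pairing of lobes in Appendix C, and $c_1$ is an absolute constant.

Suppose instead that $\max Q\le\delta$. Since $Q$ is multilinear and odd, $|Q|\le\delta$ whenever all its arguments lie in $[-1,1]$. Bounding one factor in each equation by $\xi|v_i|$ also gives

$$|Q((\sin\xi v_i)_i)|\le\xi\Big(\sum_ip_iv_i^2\Big)^{1/2}\le\xi.$$

Hence $|Q((\sin\xi v_i)_i)|\le\sqrt{\delta\xi}$, and Lemma 7 yields $V^\star\le2\sqrt\delta+\eta$.

Choose constants $\delta,\eta$ with $2\sqrt\delta+\eta\le\alpha c_1/2$. If (a) failed, the algorithm's expected average reward would be at least $\alpha c_1$ in the first case. It is at most $\alpha c_1/2$ in the second. A constant number of simulations would distinguish the cases, giving $\mathsf{NP}\subseteq\mathsf{BPP}$.

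**Part (b).** Take a graph with $N$ vertices, a nonempty edge set $E$ and clique number $\nu$. Give $u$ one coordinate for each vertex and one for each edge, so that $d\le N^2$. Set $\delta=N^{-3}$ and $\eta=\delta^5$. Choose a uniform edge $ij$ and three independent uniform signs, and set

$$b=-s_1s_2s_3,\qquad u=\delta(s_1e_i+s_2e_j+s_3e_{ij}).$$

The vector $\Sigma_{\tt noise}^{-1/2}z$ has mean zero and norm at most $1$. By Hoeffding's lemma, the instance is $1$-sub-Gaussian.

Let $P(w)=\sum_{ij\in E}w_iw_jw_{ij}$. Uniformly over $\|w\|\le1$ and $\xi>0$, Taylor's theorem gives

$$\mathbb E[b\sin(\xi w^\top u)]\ \mathbb E[\cos(\xi w^\top u)]=\frac{(\xi\delta)^3P(w)}{|E|}+O\big((\xi\delta)^5\big).$$

Motzkin & Straus (1965) proved that the maximum of $\sum_{ij\in E}t_it_j$ over probability vectors $t$ is $\frac12(1-1/\nu)$. Suppose that the vertex coordinates of $w$ have squared norm $\rho$. Cauchy–Schwarz in the edge coordinates then shows that the largest value of $P$ is $\rho\sqrt{(1-\rho)(1-1/\nu)/2}$. This is maximized at $\rho=2/3$. By Lemma 7,

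$$V^\star=\frac{\delta^3}{2\sqrt\pi\,|E|}\sqrt{\frac2{27}\Big(1-\frac1\nu\Big)}+O(N^{-15}).$$

The main terms for distinct values of $\nu$ differ by at least $cN^{-13}$.

Take $T=2^{\lceil\sqrt N\rceil}$. Then $d\le(\log_2T)^4$ and $(\log_2T)^{-30}\le N^{-15}$. If (b) failed, then for all large $N$, $O(N^{30})$ simulations would estimate $V^\star$ to within $O(N^{-15})$ with probability at least $2/3$. This would determine $\nu$ in time $2^{O(\sqrt N)}$. The randomized exponential time hypothesis rules out any $2^{o(N)}$-time algorithm for the clique number (Impagliazzo et al., 2001). $\square$
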